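# Packet Scheduling with Feedback under a Hard Energy Budget: Second-Order Limits and Dropping Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much energy feedback can save when packets with individual arrival times, deadlines and error probabilities share an energy budget that may never be exceeded. The channel is Gaussian with known block fading. The number of packets is fixed, and their sizes and time windows grow in proportion to $n$. We assume that the error targets sum to less than one and that the Shannon-optimal schedule never idles. We show that the minimum budget over all feedback codes is $nE_0+\kappa\sqrt n+o(\sqrt n)$, where $E_0$ is the Shannon energy and $\kappa$ is the value of a finite-horizon Gaussian control problem. A number of ACK/NACK bits independent of $n$ suffices to approach $\kappa$. When the last epoch of every packet has the lowest water level in its window, $\kappa$ is the endpoint of an inverse first-passage barrier, and it is optimal to drop one packet when the accumulated energy overrun crosses that barrier. For a single packet, feedback is known to leave the second-order term unchanged. We prove that it strictly improves this term for two or more packets, provided only one of them has the final deadline.

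## I. Introduction

A battery-powered transmitter with delay-sensitive traffic must decide how slowly it can afford to send each packet. When rate and power are related by the Shannon formula, this is a well-understood convex problem [2], [3]. Xu, Chang, Lin, Shen and Zhu [1] brought it into the finite blocklength regime. They give packet $k$ its own error target $\epsilon_k$ and its own codeword, price the codeword by the normal approximation of [4], and minimize the total energy under arrival and deadline constraints. The convexity of such formulations was studied further in [5], [6]. Works [7], [8] give achievability results for joint coding of messages with different deadlines, and [9] gives inner and outer bounds for a related broadcast problem.

In the design of [1], every packet carries its own energy margin against the noise, and most of these margins turn out to be unnecessary. This raises a question: *if the receiver can acknowledge, how small can the battery be?*

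The single-message theory suggests that nothing is gained. Fong and Tan [10], [11] proved that, under an almost-sure energy constraint, even full feedback does not improve the second-order term of the AWGN channel or of parallel Gaussian channels. Gains are known when the blocklength or energy is constrained only through its moments [12], [14], [15], and when several capacity-achieving inputs have different variances [16]. Neither situation occurs here, since the deadlines and the budget are hard.

We show that the answer changes once there are two packets. Feedback lets the packets pool their margins. It also lets the scheduler choose when to use each packet's error allowance, by giving the packet up on those occasions when the battery is running low. Under Assumption 1 below (error targets with sum less than one, and no idle epoch), our contributions are as follows.

- We determine the second-order term of the minimum energy over all feedback codes, for arbitrary windows and fixed individual error targets (Theorem 1). The first-in-first-out (FIFO) rule is not required. The converse turns any feedback code into a causal schedule of information flows. The matching scheme uses only ACK/NACK feedback.
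- We solve the resulting control problem for *regular* instances, which include a common arrival time, separate slots, and periodic traffic without fading (Theorem 2). The optimal rule drops a packet when a Gaussian random walk first crosses an explicit barrier.
- We prove that codes without feedback have a strictly larger second-order term whenever there are at least two packets and only one is due last (Theorem 3). This covers the FIFO deadlines of [1].

Several ingredients come from earlier work. Incremental redundancy with stop feedback is analyzed in [12]. Discarding a message to save a resource that is constrained on average appears in [12]–[14]. A Gaussian control problem arises as a second-order feedback limit in [16]. One step of our converse uses the transform identity of [10]. Constructing a barrier with a prescribed crossing-time distribution is Shiryaev's inverse first-passage problem [17], [18], and barrier rules are known to solve distribution-constrained stopping problems [19]. To our knowledge, the link between that problem and the energy limits of channel codes is new.

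**Synopsis:** Section II gives the model and the control problem. Section III states the main results. Section IV presents and analyzes the ACK/NACK algorithm. Sections V and VI contain a numerical example and conclusions. The longer proofs are in the appendices.

## II. System Model and Problem Formulation

### A. System Model and Feedback Codes

Time is divided into $J$ epochs. Epoch $j$ has $m_j=n\ell_j$ symbols, where $\ell_j$ is a fixed positive integer. During this epoch the channel is
$$Y_t=\sqrt{h_j}\,X_t+Z_t ,$$
with a known gain $h_j>0$ and independent noise samples $Z_t\sim\mathcal{CN}(0,1)$.

There are $K$ independent packets $W=(W_1,\dots,W_K)$. Packet $k$ consists of $N_k=\lceil nb_k/\ln 2\rceil$ uniform bits, where $b_k>0$. It arrives at the start of epoch $g_k$ and is due at the end of epoch $d_k$. Its window is $\mathcal I_k=\{g_k,\dots,d_k\}$.

The terminals share a random seed $U$, independent of the packets and the noise. In a *feedback code*, $X_t$ is any function of $U$, the packets that have arrived, and $Y_1,\dots,Y_{t-1}$. In an *open-loop code*, $X_t$ does not depend on the outputs. In both cases, the estimate $\hat W_k$ is a function of $U$ and the outputs of epochs $1,\dots,d_k$. We require
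$$\sum_t|X_t|^2\le E\ \ \text{almost surely},\qquad \Pr[\hat W_k\ne W_k]\le\epsilon_k\ \ \text{for all }k. \tag{1}$$
Let $E_n^{\rm fb}$ and $E_n^{\rm ol}$ be the infima of $E$ over the two classes of codes. All parameters other than $n$ are fixed.

In [1] the gain is attached to the packet rather than to the epoch. The two conventions agree when each packet has its own slot, and also when there is no fading. We impose no separate limit on the power.

### B. The Shannon Schedule

Suppose that $nr_{kj}$ nats of packet $k$ are sent in epoch $j$, and put $r_j=\sum_kr_{kj}$. The classical scheduling problem is
$$E_0=\min\Big\{\sum_j\frac{\ell_j}{h_j}\big(e^{r_j/\ell_j}-1\big):\ r_{kj}\ge0,\ \ r_{kj}=0\text{ for }j\notin\mathcal I_k,\ \ \sum_jr_{kj}=b_k\Big\}. \tag{2}$$
Fix a minimizer $(r_{kj})$. The powers $p_j=(e^{r_j/\ell_j}-1)/h_j$ are unique by strict convexity. The *water level* $\lambda_j=p_j+1/h_j$ is the marginal energy per nat in epoch $j$. No packet can be moved to a cheaper epoch at the optimum, so
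$$r_{kj}>0\quad\Longrightarrow\quad\lambda_j=\nu_k\triangleq\min_{i\in\mathcal I_k}\lambda_i. \tag{3}$$

**Assumption 1.** Every $\epsilon_k$ is positive, $\bar\epsilon\triangleq\sum_k\epsilon_k<1$, and every $p_j$ is positive.

This assumption holds throughout the paper. Provided every epoch lies in some window, its last part is automatic if the gains are equal or if every window is a single epoch. We number the packets so that $r_{KJ}>0$, and define
$$\sigma_j^2=\ell_j\Big(p_j^2+\frac{2p_j}{h_j}\Big)=\ell_j\lambda_j^2\Big(1-\frac1{(1+h_jp_j)^2}\Big),\qquad\sigma^2=\sum_j\sigma_j^2 .$$
Thus $\sigma_j^2$ is the dispersion of epoch $j$ converted into energy units. We write $Q$ for the standard Gaussian tail function and $\Phi=1-Q$.

### C. The Second-Order Scheduling Problem

In the following problem, $\sqrt n\,\xi_j$ represents the extra energy needed to overcome the noise of epoch $j$. The quantity $\sqrt n\,y_{kj}$ represents a correction, in nats, to the Shannon schedule.

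A *policy* consists of a filtration $\mathcal F_0\subset\dots\subset\mathcal F_J$ and real $\mathcal F_j$-measurable random variables $\xi_j$ and $y_{kj}$ such that

- $\xi_j\sim\mathcal N(0,\sigma_j^2)$ is independent of $\mathcal F_{j-1}$;
- $y_{kj}=0$ if $j\notin\mathcal I_k$, and $y_{kj}\ge0$ if $r_{kj}=0$.

Put $S_j=\xi_1+\dots+\xi_j$. The *cost* of the policy is
$$\Gamma=S_J+\sum_{k,j}\lambda_jy_{kj},$$
and the policy has *budget* $c$ if $\Gamma\le c$ almost surely. Packet $k$ is *lost* if $\sum_jy_{kj}<0$. The *loss vector* lists the $K$ loss probabilities. Define
$$\kappa=\kappa(\boldsymbol\epsilon)=\inf\{c:\ \text{some policy has budget }c\text{ and loss vector}\le\boldsymbol\epsilon\}. \tag{4}$$

By (3), $(\lambda_j-\nu_k)y_{kj}\ge0$ for all $k,j$. Hence
$$\Gamma\ge S_J\quad\text{whenever no packet is lost.} \tag{5}$$

We will use four elementary constructions. Below, $\mathbf e_k$ is the $k$th unit vector and $\mathbf 1$ is the all-ones vector.

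1. *Mixing.* Choosing between two policies by an initial coin toss averages their loss vectors.
2. *Trimming to $c$.* Subtracting $(\Gamma-c)^+/\lambda_J$ from $y_{KJ}$ gives budget $c$. Only the loss probability of packet $K$ changes, and it increases by at most $\Pr[\Gamma>c]$.
3. *Null and sacrifice policies.* The array $y=0$, trimmed to $c$, has loss vector $Q(c/\sigma)\mathbf e_K$. To sacrifice packet $i$, put $y_{ij}=-L$ at one $j$ with $r_{ij}>0$, put zero elsewhere, and trim to $c$. The loss vector tends to $\mathbf e_i$ as $L\to\infty$.
4. *Completion.* For $d_k=J$, let $\hat y_k=-\sum_{j<J}y_{kj}$ if $r_{kJ}>0$, and let $\hat y_k$ be the positive part of this quantity otherwise. For $d_k<J$, let $\hat y_k=0$. This is the smallest admissible last action that loses no packet due in epoch $J$. Given a budget $c$, write the cost obtained with this action as $c+\xi_J-T$. Then $T$ is $\mathcal F_{J-1}$-measurable, and the original policy loses a packet due in epoch $J$ whenever $\xi_J>T$.

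Inequality (5) and the null policy give
$$\sigma Q^{-1}(\bar\epsilon)\le\kappa\le\sigma Q^{-1}(\epsilon_K). \tag{6}$$

**Lemma 1.** *The function $\kappa$ is nonincreasing and continuous on $\{\boldsymbol\epsilon>0:\bar\epsilon<1\}$.*

**Proof:** See Appendix A. ∎

## III. Minimum Energy and the Value of Feedback

### A. The Second-Order Term

The key to the converse is that every code contains a policy, however it mixes the packets.

**Proposition 1.** *Consider a sequence of feedback codes with energy budgets $E_n=O(n)$. The decoder of packet $k$ may additionally be given $W_1,\dots,W_{k-1}$. Let $\mathcal E_k$ be its error event. On the probability space of each code, enlarged by $J$ auxiliary noise samples, there is a policy with budget $(E_n-nE_0)/\sqrt n+o(1)$ such that*
$$\Pr[\text{packet }k\text{ is lost and }\mathcal E_k\text{ does not occur}]\to0\quad\text{for every }k .$$

**Proof:** The amount of a packet sent in an epoch is defined through the change in its posterior probability. The details are in Appendix B. ∎

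**Theorem 1.** *Under Assumption 1,*
$$E_n^{\rm fb}=nE_0+\kappa\sqrt n+o(\sqrt n).$$
*For every $\kappa'>\kappa$ and all large $n$, the budget $nE_0+\kappa'\sqrt n$ is achievable with a number of ACK/NACK bits that is bounded independently of $n$.*

**Proof:** Achievability is proved in Section IV, and it implies $E_n^{\rm fb}=O(n)$. Apply Proposition 1 to codes satisfying (1) with $E=E_n^{\rm fb}+1$. This gives
$$\kappa(\boldsymbol\epsilon+o(1)\mathbf 1)\le(E_n^{\rm fb}-nE_0)/\sqrt n+o(1),$$
and Lemma 1 completes the converse. ∎

In particular, $\kappa$ does not depend on the minimizer chosen in (2).

**Remark 1.** A restriction on $\bar\epsilon$ is necessary. If $\bar\epsilon>1$, the transmitter can always omit one packet, choosing packet $k$ with probability $\epsilon_k/\bar\epsilon<\epsilon_k$. Even the first-order term is then below $E_0$.

### B. The Optimal Dropping Rule

Let $\mathbf t=(t_1,\dots,t_K)$ be a vector of epochs with $t_K=J$, and put $\alpha_j=\sum_{k:t_k=j}\epsilon_k$. Let $\varphi_j$ be the density of $\xi_j$. Starting from $H_0(x)=1\{x<0\}$, define
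$$H_j=(H_{j-1}*\varphi_j-\alpha_j)^+,\qquad\beta_j=\inf\{x:H_j(x)=0\},\qquad\beta(\mathbf t)=\beta_J, \tag{7}$$
where $*$ denotes convolution.

By induction, $H_{j-1}*\varphi_j$ is continuous and decreases strictly from $1-\sum_{i<j}\alpha_i>\alpha_j$ to $0$. So $\beta_j$ is the unique point where it equals $\alpha_j$, with $\beta_j=\infty$ if $\alpha_j=0$. Let $\tau^*=\min\{j:S_j>\beta_j\}$, with $\min\emptyset=\infty$. The same induction gives
$$H_j(x)=\Pr[\tau^*>j,\ S_j>x],\qquad\Pr[\tau^*=j]=\alpha_j. \tag{8}$$
Thus $(\beta_j)$ is the discrete-time inverse first-passage barrier for the probabilities $(\alpha_j)$; compare [17], [18].

Let $d_k^\circ=\max\{j\in\mathcal I_k:\lambda_j=\nu_k\}$ be the last of the cheapest epochs of packet $k$. Note that $d_K^\circ=d_K=J$. We call the instance *regular* if $d_k^\circ=d_k$ for every $k$.

**Theorem 2.** *Under Assumption 1,*
$$\beta(\mathbf d)\le\kappa\le\beta(\mathbf d^\circ).$$
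*In particular, $\kappa=\beta(\mathbf d)$ for regular instances. Moreover, $\kappa>\sigma Q^{-1}(\bar\epsilon)$ in every instance in which some $d_k<J$.*

**Proof:** For the lower bound, use (7) with $\mathbf t=\mathbf d$. Take a policy with budget $c$ and loss vector at most $\boldsymbol\epsilon$. Let $\tau$ be the earliest deadline of a lost packet. This is a stopping time, and $\Pr[\tau=j]\le\alpha_j$. Put $F_j(x)=\Pr[\tau>j,S_j>x]$. Since $\xi_j$ is independent of $\mathcal F_{j-1}$,
$$F_j(x)=(F_{j-1}*\varphi_j)(x)-\Pr[\tau=j,S_j>x]\ge(F_{j-1}*\varphi_j)(x)-\alpha_j .$$
As $F_0=H_0$ and $F_j\ge0$, induction gives $F_J\ge H_J$. By (5), $F_J(c)=0$, and hence $c\ge\beta_J$.

If some $d_k<J$, then some $\beta_j$ with $j<J$ is finite. The event $\{S_j>\beta_j,\ S_J\le\beta_J\}$ has positive probability. Therefore $\bar\epsilon=\Pr[\tau^*\le J]>Q(\beta_J/\sigma)$, which proves the last assertion.

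For the upper bound, use (7) with $\mathbf t=\mathbf d^\circ$. If $\tau^*=j$, select one packet with $d_k^\circ=j$ to be dropped, choosing $k$ with probability $\epsilon_k/\alpha_j$. For each $k$, fix an epoch $i_k$ with $r_{ki_k}>0$. By (3), $i_k\le d_k^\circ$. Set
$$y_{kj}=-L\,1\{j=i_k\}+L\,1\{j=d_k^\circ\text{ and }k\text{ is not dropped}\}.$$
This is a policy, and its loss vector is $\boldsymbol\epsilon$ by (8). If no packet is dropped, then $\Gamma=S_J\le\beta_J$. If packet $k$ is dropped, then $\Gamma=S_J-\nu_kL$. Hence $\Pr[\Gamma>\beta_J]\to0$ as $L\to\infty$. Trimming to $\beta_J$ and applying Lemma 1 gives $\kappa\le\beta_J$. ∎

In a regular instance, the scheduler therefore tracks a single number, the accumulated overrun $S_j$. When it first exceeds the barrier, the scheduler abandons the end of a packet that is about to expire. The energy saved protects all later packets. For two packets with $d_1<d_2$, the coefficient is the unique solution of
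$$\Pr\big[S_{d_1}\le(\operatorname{Var}S_{d_1})^{1/2}Q^{-1}(\epsilon_1),\ \ S_J>\kappa\big]=\epsilon_2 .$$

**Remark 2.** The following instances are regular.

- *Separate slots.* Every window is a single epoch, and the gains are arbitrary.
- *A common arrival time.* Every epoch $j$ carries a packet whose window contains $1,\dots,j$. By (3), the water levels are nonincreasing.
- *Periodic traffic without fading.* The packet sizes, epoch lengths and gains are constant, and $\mathcal I_k=\{k,\dots,k+D-1\}$. Service at a constant rate places packet $k$ in the time interval $[(k-1)J/K,\,kJ/K]\subset[k-1,\,k+D-1]$, measured in epochs. This schedule is feasible and, by convexity, optimal. All water levels are therefore equal.

In an irregular instance, the scheduler can postpone part of a packet to a more expensive epoch in order to keep the option of dropping it. Problem (4) accounts for this option, but we have no closed form for its value in that case.

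### C. Comparison with Open-Loop Codes

For $K=1$, (6) gives $\kappa=\sigma Q^{-1}(\epsilon_1)$. This is the usual open-loop coefficient, in agreement with [10], [11]. The next theorem shows that the agreement ends with the second packet.

**Theorem 3.** *Under Assumption 1, let $\kappa^{\rm ol}=\liminf_n(E_n^{\rm ol}-nE_0)/\sqrt n$.*

**(a)** *If $K\ge2$ and $d_k<J$ for all $k<K$, then $\kappa^{\rm ol}>\kappa$.*

**(b)** *If $J=K$ and $\mathcal I_k=\{k\}$ for all $k$, then $\kappa^{\rm ol}\ge Q^{-1}(\bar\epsilon)\sum_j\sigma_j$.*

**Proof:** See Appendix C. ∎

Part (a) does not require regularity, and it allows arbitrary joint coding. The reason behind it is geometric. A nearly optimal scheme delivers the last packet when the early noise is very favorable. It also delivers it when the early noise is very unfavorable, because another packet is then sacrificed. Without feedback, maximum-likelihood decoding regions are convex. The last packet would then be delivered in all intermediate cases too, so its error allowance would be wasted.

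## IV. An ACK/NACK Scheduling Algorithm

This section proves the achievability part of Theorem 1. Each epoch starts with a codeword that carries slightly too much data. The number of parity increments needed to decode it tells both terminals the value of $\xi_j$, up to quantization. The rest of the epoch then carries out the action of the policy. Data sizes are given in nats; rounding them to whole bits changes them by $O(1)$.

### A. Component Codes

Fix a gain $h$, a length $u$ and a power $s$. For $x,z\in\mathbb C^u$ and $y=\sqrt h\,x+z$, define
$$\imath_s(x,y)=u\ln(1+hs)+\frac{\|y\|^2}{1+hs}-\|y-\sqrt h\,x\|^2 .$$
This is the log-ratio of the channel density to the density of $\mathcal{CN}(0,(1+hs)I_u)$. Expanding the squares gives
$$\Big(s+\frac1h\Big)\big[\imath_s(x,y)-u\ln(1+hs)\big]=\|x\|^2-us+\frac{2}{\sqrt h}\operatorname{Re}\langle x,z\rangle-s(\|z\|^2-u). \tag{9}$$

A *shell codebook* has independent codewords drawn from $\mathcal{CN}(0,sI_u)$ conditioned on $us-1\le\|x\|^2\le us$. The conditioning event has probability of order $u^{-1/2}$, which exceeds $1/u$ for large $u$. By Markov's inequality, a random codeword $\bar X$ therefore satisfies
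$$\Pr[\imath_s(\bar X,y)\ge a]\le ue^{-a}\quad\text{for all }y\text{ and }a. \tag{10}$$
By (9), (10) and Chebyshev's inequality, threshold decoding conveys $u\ln(1+hs)-u^{0.6}$ nats with vanishing error probability. This holds uniformly over messages and over $s$ in compact subsets of $(0,\infty)$. We call such a code an *ordinary code*.

All codebooks and hash functions below are drawn independently from the seed $U$.

### B. Quantizing a Policy

Fix $\eta>0$. By Lemma 1, there are $\delta>0$ and a policy with budget $c=\kappa+\eta$ and loss vector at most $\boldsymbol\epsilon-3\delta\mathbf 1$. Choose a multiple $L$ of $\eta$ such that, with probability at least $1-\delta$, all $|\xi_j|$ and $|y_{kj}|$ are below $L$.

Let $[x]$ be the smallest point of $\{-L,-L+\eta,\dots,L\}$ that is at least $x$, with $[x]=L$ for $x>L$. Put $\bar\xi_j=[\xi_j]$ and $\bar y_{kj}=[y_{kj}]$, and let $\bar\Gamma$ be the cost computed from these values. Quantization preserves the support and sign constraints. With $A=J+K\sum_j\lambda_j$, we have
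$$\Pr\Big[\sum_j\bar y_{kj}<0\ \text{ or }\ \bar\Gamma>c+A\eta\Big]\le\epsilon_k-2\delta. \tag{11}$$

Let $\Pi_j$ be the conditional law of $(\bar y_{kj})_k$ given $\bar\xi_j$ and the quantized variables of earlier epochs. Since $\bar\xi_j$ is independent of those earlier variables, the joint law is reproduced by alternately drawing a fresh $\bar\xi_j$ and sampling from $\Pi_j$.

### C. The Algorithm

Within epoch $j$, omit the index $j$ from $m,h,p,\lambda$. Put $C=\ln(1+hp)$, $w=\lceil n^{2/3}\rceil$ and $m'=m-w$. Note that $mC=nr_j$.

**Algorithm 1** (transmission in epoch $j$).

1. Form a message $V$ of $m'C+L\sqrt n/\lambda$ nats, taking a fraction $r_{kj}/r_j$ from the unsent bits of packet $k$. Send it with a shell codebook $x(\cdot)$ of length $m'$ and power $p$. Let $Y$ be the received block, and define
$$\zeta(v)=\lambda\,[m'C-\imath_p(x(v),Y)]/\sqrt n .$$
2. For $i=0,1,\dots,2L/\eta$, send a fresh uniformly random hash of $V$, of size $\eta\sqrt n/\lambda$, with an ordinary code of power $p$. The receiver looks for a message $v$ that matches all $i+1$ hashes and has $\zeta(v)\le-L+i\eta$. If it finds one, it accepts it and returns ACK; otherwise it returns NACK. Stop at the first ACK, or after the last round.
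3. With $i$ the final round, both terminals set $\bar\xi_j=-L+i\eta$. They use the seed to draw $(\bar y_{kj})_k$ from $\Pi_j$.
4. In the remaining $w'$ symbols, use an ordinary code to bring the number of bits sent for packet $k$ in this epoch to $\lceil(nr_{kj}+\sqrt n\,\bar y_{kj})/\ln2\rceil$. Choose its power $p'$ to fit this load.

A packet that runs out of bits is padded with zeros. The transmitter becomes permanently silent if its next symbol would exceed the budget
$$E=nE_0+\sqrt n\,\big(c+(A+J+1)\eta\big). \tag{12}$$
The energy constraint thus holds by construction. At most $J(2L/\eta+1)$ feedback bits are used.

### D. Reliability and Energy

We first analyze the algorithm without the cutoff (12). The estimates for an epoch hold conditionally on all packets and all earlier epochs.

By (9) and the central limit theorem, $\zeta(V)$ converges in law to $\mathcal N(0,\sigma_j^2)$. By (10), the expected number of wrong messages that match the true hashes and pass the test in round $i$ is at most
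$$e^{m'C+L\sqrt n/\lambda+O(1)}\cdot e^{-(i+1)\eta\sqrt n/\lambda}\cdot m'e^{-m'C+(-L+i\eta)\sqrt n/\lambda}=O\big(ne^{-\eta\sqrt n/\lambda}\big).$$
So, outside an event of vanishing probability, $\bar\xi_j=[\zeta(V)]$, and $V$ is recovered whenever $\zeta(V)\le L$. The finite-valued variables produced by the algorithm therefore converge jointly in law to those of the quantized policy.

The amounts required in Step 4 are nonnegative for large $n$. If $r_{kj}>0$, this follows from $w/\sqrt n\to\infty$. If $r_{kj}=0$, it follows from $\bar y_{kj}\ge0$.

Each hash occupies $\eta\sqrt n/(\lambda C)+o(\sqrt n)$ symbols, and $(i+1)\eta=\bar\xi_j+L+\eta$. The total load in Step 4 is therefore
$$w'C+\sqrt n\Big(\frac{\bar\xi_j+\eta}{\lambda}+\sum_k\bar y_{kj}\Big)+o(\sqrt n).$$
Write this load plus $(w')^{0.6}$ as $w'(C+x)$. Then $x=O(n^{-1/6})$ and $p'=p+\lambda(e^x-1)$, so $w'(p'-p)=\lambda w'x+O(n^{1/3})$. The energy of the epoch is thus at most
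$$mp+\sqrt n\Big(\bar\xi_j+\eta+\lambda\sum_k\bar y_{kj}\Big)+o(\sqrt n).$$
Summing over $j$, we see that for large $n$ the cutoff is not reached when $\bar\Gamma\le c+A\eta$.

Packet $k$ is consequently delivered unless the event in (11) occurs, some epoch has $\zeta(V)>L$, or an event of vanishing probability occurs. Its error probability is at most $(\epsilon_k-2\delta)+\delta+o(1)$, which is below $\epsilon_k$ for large $n$. Since $\eta$ is arbitrary and $A$ does not depend on it, (12) proves achievability. ∎

## V. Numerical Example

Consider $K$ identical packets in separate, identical slots, with the target $\epsilon_k=5\times10^{-4}$ used in [1]. Solving the normal approximation for the power of each codeword gives the second-order coefficient $K\sigma_1Q^{-1}(\epsilon_1)$. The table compares this with Theorem 3(b) and with the bounds (6). Entries are coefficients of $\sigma_1\sqrt n$, evaluated from the formulas rather than simulated.

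| $K$ | One codeword per packet | Any open-loop code | Optimal feedback code |
|---|---|---|---|
| 1 | 3.29 | at least 3.29 | 3.29 |
| 5 | 16.45 | at least 14.03 | between 6.27 and 7.36 |
| 10 | 32.91 | at least 25.75 | between 8.14 and 10.41 |
| 100 | 329.05 | at least 164.4 | between 16.44 and 32.91 |

The exact entries of the last column are given by (7). In this example, feedback reduces the second-order term of the one-codeword design by a factor of at least $\sqrt K$.

## VI. Conclusions

Under Assumption 1, we have determined the second-order minimum energy of deadline-constrained packet transmission with feedback and a hard budget. The limit can be approached with boundedly many acknowledgments. In regular instances it is given by an inverse first-passage barrier. When there are at least two packets and only one is due last, it is strictly better than the open-loop limit.

The results are asymptotic, and Algorithm 1 has not been tuned for short packets. We have not determined the exact open-loop coefficient, a closed form for irregular instances, or the second-order behavior for $\bar\epsilon\ge1$.

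## Appendix A: Proof of Lemma 1

Monotonicity is immediate. It suffices to show that, for every $\eta>0$ and all small $\delta>0$,
$$\kappa(\boldsymbol\epsilon-\delta\mathbf 1)\le\kappa(\boldsymbol\epsilon+\delta\mathbf 1)+2\eta. \tag{13}$$
Put $\rho=(1-\bar\epsilon)/2$ and let $\delta\le\rho/K$. Take a policy with loss vector at most $\boldsymbol\epsilon+\delta\mathbf 1$ and budget $c=\kappa(\boldsymbol\epsilon+\delta\mathbf 1)+\eta$. Let $T$ be its completion threshold.

With probability at least $\rho$, no packet is lost. On that event, the definition of $T$ and (5), applied to the completed array, give
$$\xi_J\le T\le\kappa(\boldsymbol\epsilon)+\eta-S_{J-1}.$$
Hence $\Pr[|T|\le a]\ge\rho/2$ for some $a$ that depends on neither $\delta$ nor the policy. Since $\xi_J$ is independent of $T$,
$$\Pr[T<\xi_J\le T+\eta]\ge K\gamma$$
for some $\gamma\in(0,1)$ that also depends on neither.

On this last event, replace the final action by the completion $\hat y$. The new policy has budget $c+\eta$. No loss probability increases, and their sum falls by at least $K\gamma$. So the loss probability of some packet $i$ falls by at least $\gamma$.

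Now mix in, with probability $\theta=\gamma/2$, a sacrifice policy for $i$ that has budget $c+\eta$ and loses other packets with probability at most $\delta$. Because $(1-\theta)\gamma\ge\theta$, every packet $k$, including $i$, is lost with probability at most $(1-\theta)\epsilon_k+\delta$. This is at most $\epsilon_k-\delta$ when $2\delta\le\theta\min_k\epsilon_k$, which proves (13). ∎

## Appendix B: Proof of Proposition 1

Add one independent auxiliary $\mathcal{CN}(0,1)$ sample to each epoch. Let $\mathcal F_j$ be generated by $U$, $W$, and the true and auxiliary noise of epochs $1,\dots,j$. Write $Y^{(j)}$ for the outputs of those epochs. Below, "with high probability" means with probability tending to one.

**Step 1: Information flows.** Define
$$\pi_{kj}(v)=\Pr[W_k=v\mid U,W_1,\dots,W_{k-1},Y^{(j)}],\qquad R_{kj}=\ln\frac{\pi_{kj}(W_k)}{\pi_{k,j-1}(W_k)} .$$
Conditioning on $(U,W_1,\dots,W_{k-1},Y^{(j)})$ shows that $\mathbb E\,e^{-R_{kj}}\le1$. Therefore
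$$\Pr[R_{kj}<-\ln n]\le1/n. \tag{14}$$
By causality, $\pi_{k,g_k-1}\equiv2^{-N_k}$. The estimate $\hat W_k$ is a function of the variables on which $\pi_{kd_k}$ is conditioned, so $\Pr[\hat W_k=W_k,\ \pi_{kd_k}(W_k)<1/n]\le1/n$. Telescoping gives
$$\Pr\Big[\mathcal E_k^c,\ \sum_{j\in\mathcal I_k}R_{kj}<nb_k-\ln n\Big]\le1/n. \tag{15}$$
Set
$$y_{kj}=(R_{kj}^++\ln n-nr_{kj})/\sqrt n\quad\text{for }j\in\mathcal I_k,$$
and $y_{kj}=0$ otherwise. These variables are adapted and satisfy the sign constraints. By (15), the probability that packet $k$ is lost while $\mathcal E_k^c$ occurs is at most $1/n$. By (14), with high probability,
$$\sqrt n\sum_ky_{kj}\le\sum_kR_{kj}-nr_j+2K\ln n. \tag{16}$$

**Step 2: The total flow in one epoch.** Fix $j$ and omit it from $m,h,p,\lambda$. Let $X,Y,Z\in\mathbb C^m$ be the input, output and noise of this epoch. Put
$$\Delta=\|X\|^2-mp,\qquad M=\operatorname{Re}\langle X,Z\rangle .$$
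Let $f$ be the conditional density of $Y$ given $(U,Y^{(j-1)})$. The product $\prod_k\pi_{kj}(W_k)$ is the posterior probability of $W$ given $(U,Y^{(j)})$. Bayes' rule therefore gives
$$\sum_kR_{kj}=\ln\frac{\pi^{-m}e^{-\|Z\|^2}}{f(Y)} .$$
For any fixed density $q$ we have $\mathbb E[q(Y)/f(Y)]\le1$, so $f(Y)\ge q(Y)/n$ with high probability. Apply this to the two centered i.i.d. complex Gaussian densities with variances $(1+hp)/(1\pm n^{-1/3})$, and keep the better bound. With high probability,
$$\sum_kR_{kj}\le\imath_p(X,Y)-n^{-1/3}\Big|\frac{\|Y\|^2}{1+hp}-m\Big|+O(n^{1/3}).$$
The variable $M$ is a martingale sum with $\mathbb EM^2\le E_n/2=O(n)$. Hence
$$\lambda\Big(\frac{\|Y\|^2}{1+hp}-m\Big)=\Delta+\frac{2M}{\sqrt h}+\frac{\|Z\|^2-m}{h}=\Delta+O_P(\sqrt n).$$
Combining these relations with (9), we obtain, with high probability,
$$\lambda\Big(\sum_kR_{kj}-nr_j\Big)\le\Delta+\frac{2M}{\sqrt h}-p(\|Z\|^2-m)-n^{-1/3}|\Delta|+O_P(n^{1/3}). \tag{17}$$

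**Step 3: Normalizing the energy.** The energy of an epoch may depend on the noise and need not be close to $mp$. The negative term in $|\Delta|$ in (17) absorbs this difficulty.

For $t\le m$, let $\tilde X_t=a_tX_t$, where $a_t$ is the largest number in $[0,1]$ for which $\sum_{i\le t}|\tilde X_i|^2\le mp$. Append $\tilde X_{m+1}=\sqrt{(-\Delta)^+}$ and $X_{m+1}=0$. Let $\tilde Z$ be $Z$ followed by the auxiliary sample. Then $\tilde X_t$ is determined before $\tilde Z_t$ is drawn, and
$$\|\tilde X\|^2=mp,\qquad\|X-\tilde X\|^2\le|\Delta| .$$
For $\Delta\le0$ the second relation is an equality. For $\Delta>0$ it follows from $(1-a_t)^2\le1-a_t^2$.

Put $\tilde M=\operatorname{Re}\langle\tilde X,\tilde Z\rangle$. By successive conditioning, $\exp\big(2s(M-\tilde M)-s^2\|X-\tilde X\|^2\big)$ has mean one for every real $s$. Take $s=\sqrt h\,n^{-1/3}$. Markov's inequality shows that, with probability at least $1-1/n$,
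$$\frac{2(M-\tilde M)}{\sqrt h}\le n^{-1/3}|\Delta|+\frac{n^{1/3}\ln n}{h}. \tag{18}$$

**Step 4: The Gaussian increments.** Define
$$G=p(\|\tilde Z\|^2-m-1)-\frac{2\tilde M}{\sqrt h}. \tag{19}$$
Up to an additive constant, $G=p\sum_t|\tilde Z_t-\mu_t|^2$, where $\mu_t=\tilde X_t/(p\sqrt h)$. We now use the argument of [10]. For $s\ge0$,
$$\mathbb E\big[e^{-s|\tilde Z_t-\mu_t|^2}\,\big|\,\text{past}\big]=(1+s)^{-1}e^{-s|\mu_t|^2/(1+s)} .$$
Divide each factor $e^{-s|\tilde Z_t-\mu_t|^2}$ by this conditional mean. The product of the resulting ratios has mean one given $\mathcal F_{j-1}$. The product of the conditional means is deterministic, because $\sum_t|\mu_t|^2$ is constant. Thus the conditional Laplace transform of $G$ is the same as for a deterministic $\tilde X$ with equal entries.

It follows that $G$ is independent of $\mathcal F_{j-1}$, has a continuous distribution function $F_n$, and has mean zero and variance $n\sigma_j^2+p^2$. By the central limit theorem, $G/\sqrt n$ converges in law to $\mathcal N(0,\sigma_j^2)$. Set
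$$\xi_j=\sigma_j\Phi^{-1}(F_n(G)).$$
This variable is exactly $\mathcal N(0,\sigma_j^2)$, is $\mathcal F_j$-measurable, and is independent of $\mathcal F_{j-1}$. Also, $\xi_j-G/\sqrt n\to0$ in probability.

**Step 5: The budget.** Restore the index $j$. By (16)–(19), there is a deterministic sequence $\delta_n\to0$ such that, with high probability,
$$\xi_j+\lambda_j\sum_ky_{kj}\le\frac{\Delta_j}{\sqrt n}+\delta_n\quad\text{for all }j. \tag{20}$$
Since $\sum_j\Delta_j\le E_n-nE_0$, the cost is at most $(E_n-nE_0)/\sqrt n+J\delta_n$ with high probability. Trimming to this value changes the policy only on an event of vanishing probability. ∎

## Appendix C: Proof of Theorem 3

**Proof of Theorem 3(a):** Suppose that, along a subsequence, open-loop codes satisfy (1) with $E=nE_0+(\kappa+o(1))\sqrt n$. Replace the decoder of packet $K$ by the maximum-likelihood decoder that also knows $W_1,\dots,W_{K-1}$, with ties resolved by index. This does not increase its error probability. Proposition 1 supplies policies with budgets $c_n\to\kappa$.

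**Step 1: Prices for the losses.** Let $\mathcal L$ be the set of $\mathbf x\in\mathbb R^K$ such that, for every $\delta>0$, some policy has budget $\kappa+\delta$ and loss vector at most $\mathbf x+\delta\mathbf 1$. This set is convex and is closed under increasing any coordinate. It contains $\boldsymbol\epsilon$, every $\mathbf e_k$, and $Q(\kappa/\sigma)\mathbf e_K$.

The point $\boldsymbol\epsilon$ is not interior to $\mathcal L$. Otherwise, for some $\gamma>0$ and all small $\delta$, there would be a policy with budget $\kappa+\delta$ and loss vector at most $\boldsymbol\epsilon-\gamma\mathbf 1$. Only packet $K$ is due in epoch $J$, so this policy loses it whenever $\xi_J>T$. Use the completion as the last action and trim to $\kappa-\delta$. Packet $K$ is now lost exactly when $\xi_J>T-2\delta$. Its loss probability rises by at most $2\delta/\sigma_J$, and the others are unchanged. For $\delta\le\gamma\sigma_J/2$, this contradicts (4).

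A supporting hyperplane therefore gives a nonzero $\boldsymbol\omega\ge0$ with $\boldsymbol\omega\cdot\mathbf x\ge\boldsymbol\omega\cdot\boldsymbol\epsilon$ on $\mathcal L$. For any sequence of policies whose budgets tend to $\kappa$, every limit point of the loss vectors lies in $\mathcal L$. Hence
$$\sum_k\omega_k\Pr[\text{packet }k\text{ is lost}]\ge\boldsymbol\omega\cdot\boldsymbol\epsilon-o(1). \tag{21}$$
Taking $\mathbf x=\mathbf e_k$ shows that every $\omega_k$ is positive. Applying (21) to the policies of the codes then gives
$$\Pr[\mathcal E_K]\to\epsilon_K>0. \tag{22}$$

Let $\omega_i$ be the smallest weight. If $\omega_i=\omega_K$, then
$$\omega_K\bar\epsilon\le\boldsymbol\omega\cdot\boldsymbol\epsilon\le\omega_KQ(\kappa/\sigma),$$
which contradicts the strict inequality in Theorem 2. Thus $\omega_i<\omega_K$.

**Step 2: Convexity along one noise coordinate.** Without feedback, the vector $\tilde X$ constructed for epoch 1 in Appendix B is determined by $(U,W)$. Let
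$$\chi=-\sqrt{2/(m_1p_1)}\,\operatorname{Re}\langle\tilde X,\tilde Z\rangle .$$
This is a standard normal variable, independent of $(U,W)$ and of all orthogonal real components of the noise. By (19), the pair $(\chi,S_J)$ converges in law to $(\chi,a\chi+S')$. Here $a=\sqrt{2\ell_1p_1/h_1}$, and $S'$ is an independent centered Gaussian variable of variance $\sigma^2-a^2>0$. Put
$$\psi(x)=\Pr[ax+S'>\kappa],$$
so that $\psi(-\infty)=0$ and $\psi(\infty)=1$.

Let $f_n(x)$ be the probability of $\mathcal E_K$ when $\chi$ is set to $x$ and all other variables are averaged. Given $(U,W)$, the noise vectors for which packet $K$ is decoded correctly form a convex set, since each competing codeword imposes an affine inequality. An error at a point of a line therefore forces an error on at least one side of that point:
$$f_n(x)\le f_n(x-s)+f_n(x+s)\quad\text{for all }x,s. \tag{23}$$
Pass to a further subsequence along which $f_n$ converges weak-* in $L^\infty(\mathbb R)$ to some $f\ge0$. For each $s$, the function $f$ satisfies (23) for almost every $x$.

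**Step 3: An exchange argument.** Let $B=\{\chi\in I\}$ for an interval $I$. Since $B\in\mathcal F_1$, we still have a policy if we switch on $B$ to the null policy, trimmed to $c_n$. The same is true of the sacrifice policy for $i$, with $L=n$. Apply (21) to these two modified policies, and use $\Pr[\mathcal E_k]\le\epsilon_k$. This gives
$$\sum_k\omega_k\Pr[B\cap\mathcal E_k]\le\min\big\{\omega_K\Pr[B,\,S_J>c_n],\ \omega_i\Pr[B]\big\}+o(1). \tag{24}$$
By (5) and Proposition 1, the event $S_J>c_n$ forces some $\mathcal E_k$ to occur, up to vanishing probability. Since $\omega_i$ is the smallest weight,
$$\sum_k\omega_k\Pr[B\cap\mathcal E_k]\ge\omega_i\Pr[B,\,S_J>c_n]+(\omega_K-\omega_i)\Pr[B\cap\mathcal E_K]-o(1). \tag{25}$$
Let $n\to\infty$ in (24) and (25). As $I$ is arbitrary,
$$f\le\psi\qquad\text{and}\qquad f\le\frac{\omega_i}{\omega_K-\omega_i}(1-\psi)$$
almost everywhere. Hence, for almost every $x$ and every positive integer $s$,
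$$f(x)\le\psi(x-s)+\frac{\omega_i}{\omega_K-\omega_i}\big(1-\psi(x+s)\big).$$
Letting $s\to\infty$ gives $f=0$ almost everywhere. Thus $\Pr[\mathcal E_K]=\mathbb Ef_n(\chi)\to0$, which contradicts (22). ∎

**Proof of Theorem 3(b):** It suffices to consider open-loop codes satisfying (1) with budgets $E_n=O(n)$. For these codes, every $\Delta_j$ is $\mathcal F_0$-measurable. All packets are decoded correctly with probability at least $1-\bar\epsilon$. By (15) and (20),
$$\mathbb E\prod_j\Phi\Big(\frac{\Delta_j/\sqrt n+\delta_n}{\sigma_j}\Big)\ge1-\bar\epsilon-o(1).$$
For some realization of $(U,W)$ that obeys the budget, the product is at least $1-\bar\epsilon-o(1)$, and so is each of its factors. For that realization, $\Delta_j/\sqrt n\ge\sigma_jQ^{-1}(\bar\epsilon)-o(1)$ for every $j$. Summing over $j$ and using $\sum_j\Delta_j\le E_n-nE_0$ proves the claim. ∎
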